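# A SHORT PROOF OF NEAR-OPTIMAL PAC LEARNING FOR LOW-RANK MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang & Cheng (2026) showed that low-rank Markov decision processes (MDPs) can be learned at a near-optimal rate with a maximum-likelihood estimation (MLE) oracle and polynomial further computation. Their bounds are $\widetilde O(H^3dA\log|\Theta|/\epsilon^2)$ episodes when all stages share a kernel and $\widetilde O(H^4dA\log|\Theta|/\epsilon^2)$ otherwise. We prove both guarantees, under the same assumptions, by one short argument for a simpler algorithm. The algorithm clips the fitted transition density against the data and sends the removed mass to an absorbing state. The probability of reaching that state certifies the error of the clipped model, so exploration only has to maximize it. Clipping also bounds the importance weights, so planning reduces to backward induction on sampled states. The only external probabilistic tools are the inequalities of Ville, Chernoff, and Hoeffding. In addition, the algorithm explores without the reward, returns a deterministic Markov policy, and makes only $\widetilde O(d)$ or $\widetilde O(H^2d)$ oracle calls.

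## 1 INTRODUCTION

In a low-rank MDP, the transition density is an inner product of two unknown feature maps (Agarwal et al., 2020). Huang & Cheng (2026) recently determined the probably approximately correct (PAC) sample complexity of this model up to logarithms. Their main result (their Theorems 3 and 4, with the accompanying computational bound) is that MLE and polynomial extra computation attain this rate. We know of no other proof.

Their argument is long for two reasons. First, uncertainty is tracked outside the model. A radius is defined by an infinite-dimensional linear program, dualized, estimated from samples, and used to flip marking coins. The estimates and the coins become part of the state, and the statistical analysis has to carry them along.

Second, the resulting objective is nonlinear in the trajectory law. To optimize it, they run an optimistic linear-MDP learner inside the fitted model and control that learner by two bisections with statistical tests. We therefore ask:

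*Is there a single model, built from the MLE fit, that reveals its own error and is easy to plan in?*

We show that a clipped version of the fit has both properties. This yields three contributions.

- **Algorithm.** The learner fits a model, clips it, and runs a policy that nearly maximizes the probability of escaping from the clipped model. It stops when this probability is small.
- **Upper bounds.** We recover both sample bounds and the polynomial computational bound from four short lemmas, each of which covers both settings. Table 1 lists the steps that are no longer needed.
- **Further consequences.** The same proof gives reward-free exploration, a deterministic Markov output, and a number of MLE calls that is logarithmic in $1/\epsilon$.

**Key idea.** Let $q$ be the suitably scaled sum of the fitted next-state densities at past inputs. At an input $x$, replace $\widehat P(\cdot\mid x)$ by $\min\{\widehat P(\cdot\mid x),\,uq\}$, and choose the level $u$ so that *the removed mass is also $u$*. The part that remains is dominated by $uq$. It therefore has expected next-step error at most $u$, and it can be integrated by sampling from $q$. The removed part supplies a test function showing that $x$ is new in the true feature space.

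We prove the learning guarantee through this algorithm and do not reanalyze uncertainty marking itself. The matching lower bounds are separate theorems of Huang & Cheng (2026), which we neither use nor reprove.

### 1.1 Related work

**Model-based representation learning.** FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022), RAFFLE (Cheng et al., 2023), and Opt-AC (Huang et al., 2026) use MLE and need more than linearly many episodes in $dA$. Our likelihood argument and our use of two consecutive transitions follow this line of work.

The closest work is Huang & Cheng (2026), from which we keep three ideas: the true-model radius (6), the transfer of nonnegative test functions by (1), and the control of trajectory error by the probability of one event. Our clipping level is the point that balances the two terms in their dual formula for the radius. The new step is to build that level into the kernel and to use the resulting kernel for both the analysis and the computation.

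Table 1: The two proofs. Appendix numbers in the middle column refer to Huang & Cheng (2026). Paired entries are homogeneous / inhomogeneous.

| Component | Huang & Cheng (2026) | This paper |
|---|---|---|
| Uncertainty | Linear program, duality, estimator with uniform relative error (A.3, E.1) | One scalar equation |
| Trajectory error | Augmented state, hybrid law, correction for estimated marks, cited chain rule (A.4) | Two uses of the chain rule, which is proved here |
| Progress | Zonotope volumes, two further martingale bounds, change of measure (A.6, A.7, B.3) | Determinant doubling and one Chernoff bound |
| Planning | Optimistic least-squares value iteration, covering net, tests, two bisections (E.2–E.5) | Backward induction and Hoeffding's inequality |
| MLE calls | $\widetilde O(H^3d/\epsilon^2)$ / $\widetilde O(H^4d/\epsilon^2)$ | $\widetilde O(d)$ / $\widetilde O(H^2d)$ |

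**Absorbing states and density ratios.** Exploration by escaping from a known part of the model goes back to Kearns & Singh (2002). Huang et al. (2023) clip occupancies against the data distribution. Qian et al. (2024) and Hu et al. (2026) discard untrusted transitions, and Amortila et al. (2024) optimize coverage objectives built from density ratios. Our clipping level varies with the input and equals the mass it removes.

**Planning and analytic tools.** Our planner adapts the random grid of Rust (1997) and the stochastic mesh of Broadie & Glasserman (2004). The reweighted Gram matrix behind Lemma 7 comes from the theory of Lewis weights (Cohen & Peng, 2015; Woodruff & Yasuda, 2022). The Hellinger chain rule is due to Jayram (2009), and Foster et al. (2024) state it with constant 7. We include a short proof with constant 4.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

**Notation.** All functions are measurable, and all transition densities refer to one reference measure. For a kernel $P$ and an input $x=(s,a)$, let $Pf(x)=\int P(s'\mid x)f(s')\,ds'$. Let $\|w\|_\Lambda^2=w^\top\Lambda w$. The symbol $\widetilde O$ omits logarithms of $H,d,A,1/\epsilon$. We normalize the squared Hellinger distance as
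$$D_{\rm H}^2(p,p')=1-\int\sqrt{pp'}=\tfrac12\int(\sqrt p-\sqrt{p'})^2\in[0,1].$$
Then $D_{\rm H}$ is a metric, and total variation satisfies $D_{\rm TV}^2\le2D_{\rm H}^2$. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$,
$$\int pf\le2\int p'f+4D_{\rm H}^2(p,p')\qquad\text{whenever }0\le f\le1.\tag{1}$$

**Episodic MDPs.** There is a state space $\mathcal S$, a set of $A$ actions, a horizon $H\ge2$, and a fixed initial state $s_1$. At stage $h$, the input $x_h=(s_h,a_h)$ earns a known reward $r_h(x_h)\in[0,1]$ and leads to $s_{h+1}\sim P_h^\star(\cdot\mid x_h)$. Let $V^\pi$ be the expected total reward of a policy $\pi$, and let $V^\star=\sup_\pi V^\pi$. A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon$.

**Definition 1** (Low-rank MDP). The rank is at most $d$ if $P_h^\star(s'\mid x)=\phi_h(x)^\top\mu_h(s')$ for unknown $\mathbb R^d$-valued maps with $\|\phi_h(x)\|\le1$ and $\|\int\mu_hf\|\le\sqrt d$ for all $0\le f\le1$.

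**Assumption 2** (Realizability). Every $P_h^\star$ lies in a given finite class $\Theta$ of transition kernels.

In the *time-homogeneous* setting, the kernel and its factors do not depend on $h$, and we put all stages in one *pool*. In the *time-inhomogeneous* setting, each stage is its own pool. The number of pools is $G\in\{1,H\}$.

**MLE oracle.** Given a list of transitions, the oracle outputs a kernel in $\Theta$ whose total log-likelihood is within $\tau=\log(|\Theta|/\delta)$ of the maximum. We may evaluate the density of this kernel and sample from it at any input, without using the environment. As in Huang & Cheng (2026), cost is measured in such calls and in real arithmetic. They also evaluate the fitted factors, which we do not need.

## 3 ALGORITHM AND SAMPLE COMPLEXITY

The parameters are
$$\alpha=\frac1{\lceil10^6H^2/\epsilon^2\rceil},\qquad K=\Big\lceil7Gd\log_2\frac{dH}\alpha\Big\rceil,\qquad \ell=\Big\lceil3\log\frac{6HK|\Theta|}\delta\Big\rceil,$$
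$$L=6A\ell,\qquad m=L/\alpha,\qquad C=KH/\alpha.\tag{2}$$
The algorithm collects at most $K$ batches of $Hm$ episodes, so it uses at most $N=KHm=CL$ episodes.

**Data collection.** A batch for a policy $\pi$ consists of $m$ independent episodes for each $h\in\{0,\dots,H-1\}$. Such an episode follows $\pi$ for $h$ steps and takes a uniform action at step $h+1$. We keep two of its transitions:

- the *probe transition* at stage $h+1$;
- if $h\ge1$, the *anchor transition* at stage $h$, whose input $x_h$ is called an *anchor*.

The rest of the episode is played arbitrarily and ignored.

**Model estimation.** For each pool, call the oracle on all kept transitions whose stage lies in that pool. Let $\widehat P_h$ be the fit for the pool of $h$. For $h<H$, let $\mathcal X_h$ be the multiset of all anchors collected so far at the stages of that pool.

**Clipping the fitted model.** For $h<H$, set $q_h=\frac1L\sum_{x\in\mathcal X_h}\widehat P_h(\cdot\mid x)$. Define $u_h(x)\in(0,1]$ as the solution $t$ of
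$$t+\int\min\{\widehat P_h(\cdot\mid x),\,tq_h\}=1.\tag{3}$$
The left side is continuous and strictly increasing, vanishes at $t=0$, and is at least one at $t=1$. Hence the solution exists and is unique. Add a state $\bot$, and define the *clipped model* by
$$\widetilde P_h(s'\mid x)=\min\{\widehat P_h(s'\mid x),\,u_h(x)q_h(s')\}\quad(s'\in\mathcal S),\qquad\widetilde P_h(\bot\mid x)=u_h(x).\tag{4}$$
The state $\bot$ is absorbing in every model, and the true model never enters it. Policies play a fixed action there, and all rewards, values, errors, and levels are zero there.

Let $P^\pi$ and $\widetilde P^\pi$ be the laws of $(x_1,\dots,x_H)$ in the true and clipped models, with expectations $\mathbb E_\pi$ and $\widetilde{\mathbb E}_\pi$. The *escape probability* is
$$\kappa(\pi)=\widetilde P^\pi(s_H=\bot)=\widetilde{\mathbb E}_\pi\sum_{h<H}u_h(x_h).\tag{5}$$

**Planning.** For rewards $R_h$ with values in $[-1,1]$, write $\widetilde V_R^\pi=\widetilde{\mathbb E}_\pi\sum_hR_h(x_h)$. The routine $\mathrm{Plan}(R)$ of Appendix B returns a nearly optimal policy for this objective and an estimate of its value. Let $R^{\rm esc}$ equal $-1$ on $\mathcal S$ at stage $H$, and zero otherwise. Then $\kappa(\pi)=1+\widetilde V^\pi_{R^{\rm esc}}$.

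**Algorithm 1** Clip and escape

1. Let $\pi_1$ always play the first action.
2. For $k=1,\dots,K$:
   - Collect batch $k$ with $\pi_k$.
   - Fit $\widehat P$ to batches $1,\dots,k$. This determines the clipped model (4).
   - Compute $(\pi_{k+1},W)=\mathrm{Plan}(R^{\rm esc})$.
   - If $1+W\le1000\alpha$, return the policy computed by $\mathrm{Plan}(r)$.
3. If the loop ends without returning, return $\pi_1$.

## 4 THEORETICAL GUARANTEES

Both theorems assume the conditions of Section 2, with $0<\epsilon\le1$ and $0<\delta<1$.

**Theorem 3** (Time-homogeneous upper bound). *With probability at least $1-\delta$, the output of Algorithm 1 with $G=1$ is $\epsilon$-optimal. The number of episodes is at most*
$$N=\widetilde O\Big(\frac{H^3dA}{\epsilon^2}\log\frac{2|\Theta|}\delta\Big).$$

**Theorem 4** (Time-inhomogeneous upper bound). *With probability at least $1-\delta$, the output of Algorithm 1 with $G=H$ is $\epsilon$-optimal. The number of episodes is at most*
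$$N=\widetilde O\Big(\frac{H^4dA}{\epsilon^2}\log\frac{H|\Theta|}\delta\Big).$$

**Computational complexity.** There are at most $GK$ oracle calls, which is $\widetilde O(d)$ in Theorem 3 and $\widetilde O(H^2d)$ in Theorem 4. All other work, including execution of the output policy, takes $\mathrm{poly}(d,A,H,1/\epsilon,\log(|\Theta|/\delta))$ samples, evaluations, and arithmetic operations. We have not optimized the degree of this polynomial, which is higher than that of Huang & Cheng (2026).

### 4.1 Proof overview

We state four lemmas and then deduce both theorems from them. The lemmas are proved in the appendices.

**MLE error.** Put $e_h(x)=D_{\rm H}^2(P_h^\star(\cdot\mid x),\widehat P_h(\cdot\mid x))$ and $g_h(s)=\max_ae_h(s,a)$.

**Lemma 5** (Error at the anchors). *With probability at least $1-\delta/3$, after every fit and for every $h<H$,*
$$\sum_{x\in\mathcal X_h}e_h(x)\le\ell,\qquad\sum_{x\in\mathcal X_h}P_h^\star g_{h+1}(x)\le A\ell,\qquad g_1(s_1)\le\alpha.$$

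**Escape probability.** The analysis measures how new an input is by the true-model radius
$$v_h(x)=\sup\Big\{P_h^\star f(x):\ 0\le f\le1,\ \sum_{x'\in\mathcal X_h}P_h^\star f(x')\le3L\Big\}\in[0,1].\tag{6}$$

**Lemma 6** (Accuracy or novelty). *If the bounds of Lemma 5 hold, then every policy $\pi$ satisfies*
$$D_{\rm TV}(P^\pi,\widetilde P^\pi)\le4\sqrt{\alpha+2\kappa(\pi)},\tag{7}$$
$$\kappa(\pi)\le80\alpha+112\,\mathbb E_\pi\sum_{h<H}v_h(x_h).\tag{8}$$

So a policy that rarely escapes is simulated accurately, and a policy that often escapes visits new inputs in the real environment.

**Progress in the true feature space.** Let $v_h^k$ be the radius (6) formed from batches $1,\dots,k-1$. In particular $v_h^1\equiv1$. The *weight* of a stage-$h$ anchor $x$ in batch $k$ is $v_h^k(x)$. A batch is *informative* if the weights of its anchors sum to at least $4L$.

**Lemma 7** (Few informative batches). *Batches $1,\dots,K$ cannot all be informative.*

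**Planning error.** The last lemma contains the entire computational argument.

**Lemma 8** (Guarantee of Plan). *$\mathrm{Plan}(R)$ returns a deterministic Markov policy $\pi$ and a number $W$. Conditionally on its inputs, with probability at least $1-\delta/(6K)$,*
$$\widetilde V_R^\pi\ge W-\alpha\qquad\text{and}\qquad\sup_{\pi'}\widetilde V_R^{\pi'}\le W+\alpha.$$
*The call, and each action of $\pi$, has cost polynomial in $d,A,H,1/\epsilon,\log(|\Theta|/\delta)$.*

**Combining the bounds.** *Proof of Theorems 3 and 4.* The episode bounds follow from (2), which gives
$$N=KHm=O\Big(\frac{GH^3dA}{\epsilon^2}\,\log\frac{dH}\epsilon\,\log\frac{HK|\Theta|}\delta\Big).$$
There are at most $K+1$ planning calls, so Lemma 8 gives the computational bound.

**Step 1: exclude three failures.** Given the past, the weights in batch $k$ are independent variables in $[0,1]$, since they come from different episodes. Their sum has conditional mean $\sigma_k=m\,\mathbb E_{\pi_k}\sum_{h<H}v_h^k(x_h)$. By Chernoff's bound, the sum is below $\sigma_k/2$ with probability at most $e^{-\sigma_k/8}$. Hence, except with probability $Ke^{-L}\le\delta/3$, every collected batch with $\sigma_k\ge8L$ is informative. Lemma 5 fails with probability at most $\delta/3$, and so does the collection of planning calls. Assume that none of these failures occurs.

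**Step 2: the algorithm stops.** We have $\sigma_1=m(H-1)\ge8L$. If batch $k\ge2$ is collected, then the stopping test failed in iteration $k-1$, so $\kappa(\pi_k)\ge999\alpha$ in the clipped model of that iteration. By (8),
$$\sigma_k\ge\frac{999-80}{112}\,m\alpha\ge8L.$$
Thus every collected batch is informative. By Lemma 7, the stopping test succeeds before batch $K$ is collected.

**Step 3: the output is near-optimal.** When the test succeeds, $\sup_\pi\kappa(\pi)\le1001\alpha$. By (7),
$$\sup_\pi D_{\rm TV}(P^\pi,\widetilde P^\pi)\le4\sqrt{2003\alpha}\le\frac\epsilon{5H}.\tag{9}$$
Total rewards lie in $[0,H]$, so $|V^\pi-\widetilde V_r^\pi|\le\epsilon/5$ for every $\pi$. The output is $2\alpha$-optimal in the clipped model. Its true gap is therefore at most $2\epsilon/5+2\alpha\le\epsilon$. ∎

The reward enters only in the last planning call, and (9) does not involve it. The same data therefore serve any reward revealed after exploration, at the price of one planning call per reward.

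## 5 CONCLUSION

Clipping the fitted density at a level equal to the removed mass produces a model that certifies its own accuracy and admits planning by importance sampling. This gives a short, self-contained proof of the near-optimal PAC upper bounds with an MLE oracle. Low rank is used only in Lemma 7, so the argument applies to any model class with a bound on the number of informative batches. Reducing the simulation cost remains open.

## A PROOFS OF THE STATISTICAL LEMMAS

### A.1 Proof of Lemma 5: error at the anchors

**Step 1: a supermartingale for each type.** Fix a pool with true kernel $P^\star$, a candidate $P\in\Theta$, and a type of transition (anchor or probe). List the transitions $(x_i,s_i')$ of this pool and type in order of collection. They come from distinct episodes.

Let $\mathcal F_i$ contain everything before the episode of the $i$th transition, together with that episode up to and including its anchor, if it has one. Put
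$$Y_i=\sqrt{P(s_i'\mid x_i)/P^\star(s_i'\mid x_i)},\qquad y_i=\mathbb E[Y_i\mid\mathcal F_i]\le1,$$
with $Y_i=1$ once the algorithm has stopped. Each $Y_i$ is $\mathcal F_{i+1}$-measurable and $ye^{1-y}\le1$. Hence $\prod_{i\le t}Y_ie^{1-y_i}$ is a nonnegative supermartingale starting at one.

By Ville's inequality, it ever exceeds $6H|\Theta|/\delta$ with probability at most $\delta/(6H|\Theta|)$. With probability at least $1-\delta/3$, this happens for no pool, candidate, or type.

**Step 2: substitute the fit.** On this event, take $P$ to be the current fit for the pool, and multiply the bounds for the two types. By realizability and the oracle guarantee, the product of all the $Y_i$ is at least $e^{-\tau/2}$. Therefore
$$\sum_{\text{both types}}(1-y_i)\le\frac\tau2+2\log\frac{6H|\Theta|}\delta\le\ell.$$
All terms are nonnegative, and they are as follows.

- The anchor transition at a stage-$h$ anchor $x$ contributes $e_h(x)$.
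- The probe after that anchor contributes $\mathbb E_{s\sim P_h^\star(\cdot\mid x)}\frac1A\sum_ae_{h+1}(s,a)\ge\frac1AP_h^\star g_{h+1}(x)$.
- A stage-1 probe contributes $\frac1A\sum_ae_1(s_1,a)\ge\frac1Ag_1(s_1)$.

The pool of $h$ gives the first claim, and the pool of $h+1$ gives the second. There are at least $m$ stage-1 probes, so $g_1(s_1)\le A\ell/m\le\alpha$. ∎

### A.2 A chain rule for the Hellinger distance

**Lemma 9.** *Let $P,P'$ be laws of a finite sequence, and let $p_t,p_t'$ be the conditional densities of its $t$th entry given the earlier ones. Then*
$$D_{\rm H}^2(P,P')\le4\,\mathbb E_P\sum_tD_{\rm H}^2(p_t,p_t').$$

*Proof.* Let $\psi(\beta,\gamma)=\beta\gamma/(\beta+\gamma)$, with $\psi(0,0)=0$. For $\beta,\gamma>0$ and numbers $p,p'\ge0$ that are not both zero, clearing denominators verifies
$$\psi(\beta p,\gamma p')=\psi(\beta,\gamma)\,\frac{\gamma p+\beta p'}{\beta+\gamma}-\frac{\psi(\beta,\gamma)^2(p-p')^2}{\beta p+\gamma p'}.$$
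By Cauchy–Schwarz, $\beta p+\gamma p'\ge\psi(\beta,\gamma)(\sqrt p+\sqrt{p'})^2$. Since $\psi(\beta,\gamma)\le\beta$, the subtracted term is at most $\beta(\sqrt p-\sqrt{p'})^2$. Integrating over the $t$th entry gives
$$\int\psi(\beta p_t,\gamma p_t')\ge\psi(\beta,\gamma)-2\beta D_{\rm H}^2(p_t,p_t'),$$
which also holds when $\beta\gamma=0$.

Now let $\beta,\gamma$ be the densities of the first $t-1$ entries under $P,P'$. Integrate over those entries and telescope from $\psi(1,1)=\frac12$. Using $\psi(\beta,\gamma)\le\frac12\sqrt{\beta\gamma}$ at the end, we get
$$\frac12-2\,\mathbb E_P\sum_tD_{\rm H}^2(p_t,p_t')\le\int\psi(P,P')\le\frac12\big(1-D_{\rm H}^2(P,P')\big).\qquad∎$$

### A.3 Proof of Lemma 6: accuracy or novelty

All sums over stages in this proof run over $h<H$. Since $\widetilde P_h\le\widehat P_h$ on $\mathcal S$, the squared Hellinger distance between these kernels at $x$ is at most $1-\int_{\mathcal S}\widetilde P_h(\cdot\mid x)=u_h(x)$. By the triangle inequality, the squared distance between $P_h^\star$ and $\widetilde P_h$ at $x$ is at most $2e_h(x)+2u_h(x)$. The two trajectory laws choose actions by the same rule. Applying Lemma 9 in both orders gives
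$$D_{\rm H}^2(P^\pi,\widetilde P^\pi)\le8\min\Big\{\widetilde{\mathbb E}_\pi\sum_h(e_h+u_h)(x_h),\ \ \mathbb E_\pi\sum_h(e_h+u_h)(x_h)\Big\}.\tag{10}$$

**Step 1: the remaining mass has small error.** By (1) and Lemma 5,
$$\int q_hg_{h+1}=\frac1L\sum_{x\in\mathcal X_h}\widehat P_hg_{h+1}(x)\le\frac{2A\ell+4\ell}L\le1.$$
Because $\widetilde P_h(\cdot\mid x)\le u_h(x)q_h$ on $\mathcal S$, it follows that $\widetilde P_hg_{h+1}\le u_h$. We also have $e_h(x_h)\le g_h(s_h)$ and $g_1(s_1)\le\alpha$. With (5), these give
$$\widetilde{\mathbb E}_\pi\sum_he_h(x_h)\le\alpha+\kappa(\pi).$$
The first bound in (10) is therefore at most $8(\alpha+2\kappa(\pi))$, and $D_{\rm TV}^2\le2D_{\rm H}^2$ proves (7).

**Step 2: the removed mass gives a test function.** Fix $x$ and let $E=\{s':\widehat P_h(s'\mid x)>u_h(x)q_h(s')\}$. The removed mass is $u_h(x)$, which means
$$\widehat P_h(E\mid x)-u_h(x)\int_Eq_h=u_h(x).$$
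Thus $f=\mathbf 1_E/(1+\int_Eq_h)$ satisfies $\widehat P_hf(x)=u_h(x)$ and $\int q_hf\le1$. By (1),
$$\sum_{x'\in\mathcal X_h}P_h^\star f(x')\le2L+4\ell\le3L,$$
so $f$ is feasible in (6). Applying (1) at $x$ now gives
$$u_h(x)\le2v_h(x)+4e_h(x).\tag{11}$$

**Step 3: bound the escape probability.** By Lemma 5, $g_{h+1}$ is also feasible in (6), so $P_h^\star g_{h+1}\le v_h$. Hence $\mathbb E_\pi\sum_he_h(x_h)\le\alpha+\mathbb E_\pi\sum_hv_h(x_h)$.

The event $\{s_H=\bot\}$ has probability $\kappa(\pi)$ under $\widetilde P^\pi$ and zero under $P^\pi$, so $\kappa(\pi)\le2D_{\rm H}^2(P^\pi,\widetilde P^\pi)$. The second bound in (10), together with (11), yields
$$\kappa(\pi)\le16\,\mathbb E_\pi\sum_h(5e_h+2v_h)(x_h)\le80\alpha+112\,\mathbb E_\pi\sum_hv_h(x_h).\qquad∎$$

### A.4 Proof of Lemma 7: few informative batches

Suppose that all $K$ batches are informative. Fix a pool and drop the stage index from $P^\star,\phi,\mu,v^k$. Let $\mathcal B_k$ be the anchors of batch $k$ in this pool. There are at most $CL$ anchors in total, so the constant $f=1/C$ is always feasible in (6), and $v^k\ge1/C$. Define
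$$\Lambda_k=\frac LdI+\sum_{j<k}\sum_{x\in\mathcal B_j}\frac{\phi(x)\phi(x)^\top}{v^j(x)}.$$

**Step 1: each batch doubles the determinant product.** Let $f$ be feasible for $v^k$, and put $w=\int\mu f$. Then $P^\star f=\phi^\top w$ and $\|w\|^2\le d$. The same $f$ is feasible for every earlier radius, so $0\le P^\star f\le v^j$ for $j<k$. Consequently
$$\|w\|_{\Lambda_k}^2\le L+\sum_{j<k}\sum_{x\in\mathcal B_j}P^\star f(x)\le4L.$$
Cauchy–Schwarz and a supremum over $f$ give $v^k(x)^2\le4L\|\phi(x)\|_{\Lambda_k^{-1}}^2$. Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
$$\frac{\det\Lambda_{k+1}}{\det\Lambda_k}\ge1+\sum_{x\in\mathcal B_k}\frac{\|\phi(x)\|_{\Lambda_k^{-1}}^2}{v^k(x)}\ge1+\frac1{4L}\sum_{x\in\mathcal B_k}v^k(x).$$
Multiplying over pools, we see that an informative batch at least doubles the product of the $G$ determinants.

**Step 2: bound the total growth.** In each pool, $\operatorname{tr}\Lambda_{K+1}\le L+CL\cdot C$. The AM–GM inequality gives $\det\Lambda_{K+1}/\det\Lambda_1\le(1+C^2)^d$. Hence
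$$2^K\le(1+C^2)^{Gd}.$$
Put $z=dH/\alpha\ge10^6$. Then $K\le8Hd\log_2z$, so $C\le8z^2\log_2z\le z^3$. This gives $(1+C^2)^{Gd}<z^{7Gd}\le2^K$, a contradiction. ∎

## B THE PLANNING SUBROUTINE: ALGORITHM AND GUARANTEE

### B.1 Plan: backward induction on sampled states

Fix the data and the fitted kernels. Let $c_h=\int q_h=|\mathcal X_h|/L\le C$, and set
$$M=\Big\lceil\frac{32C^2H^4}{\alpha^2}\log\frac{96KH^2AC}{\alpha\delta}\Big\rceil.$$

**Algorithm 2** $\mathrm{Plan}(R)$

1. For each $h<H$, draw fresh independent states $Z_{h,1},\dots,Z_{h,M}$ from $q_h/c_h$. To draw one, pick $x$ uniformly from $\mathcal X_h$ and sample from $\widehat P_h(\cdot\mid x)$.
2. For any input $x$, define
$$\omega_{h,j}(x,t)=\frac{c_h}M\min\Big\{\frac{\widehat P_h(Z_{h,j}\mid x)}{q_h(Z_{h,j})},\,t\Big\}.$$
Let $\hat u_h(x)\in(0,1]$ solve $t+\sum_j\omega_{h,j}(x,t)=1$, the sampled form of (3).
3. Set $Q_H=R_H$. Working backward, define
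$$V_h(s)=\max_aQ_h(s,a),\qquad Q_h(x)=R_h(x)+\sum_j\omega_{h,j}(x,\hat u_h(x))\,V_{h+1}(Z_{h,j})\quad(h<H).$$
Store $q_h$ and $V_{h+1}$ at the states $Z_{h,j}$.
4. Return the greedy policy for $Q$, with a fixed tie rule, and $W=V_1(s_1)$.

The equation in step 2 is piecewise linear in $t$ and is solved by sorting $M$ ratios. Evaluating $Q_h$ at any input thus takes $M$ density evaluations and $O(M\log M)$ operations. One action costs $O(AM\log M)$, and the whole call costs $O(HMN+HAM^2\log M)$. This proves the cost claim in Lemma 8.

### B.2 Proof of Lemma 8: planning error

The weights in step 3 are nonnegative and sum to at most one, so $|V_h|\le H$. For $h<H$, define the residual $b_h=Q_h-R_h-\widetilde P_hV_{h+1}$. It satisfies $|b_h|\le2H$.

**Step 1: the residual at one input.** Fix $h$ and $x$, and abbreviate $u=u_h(x)$, $\hat u=\hat u_h(x)$, and $\omega_j(t)=\omega_{h,j}(x,t)$. Condition on the samples of later stages, which determine $V_{h+1}$. Every $\omega_j$ is nondecreasing, so
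$$\sum_j|\omega_j(\hat u)-\omega_j(u)|\le\Big|\hat u+\sum_j\omega_j(\hat u)-u-\sum_j\omega_j(u)\Big|=\Big|\sum_j\omega_j(u)-(1-u)\Big|.$$
It follows that
$$|b_h(x)|\le\Big|\sum_j\omega_j(u)V_{h+1}(Z_{h,j})-\widetilde P_hV_{h+1}(x)\Big|+H\Big|\sum_j\omega_j(u)-(1-u)\Big|.$$
By (3) and (4), each of the two terms is the deviation from its mean of an average of $M$ independent variables in $[-CH,CH]$. Hoeffding's inequality, with deviation $\alpha/(4H)$ for each, gives
$$\mathbb P\Big(|b_h(x)|>\frac\alpha{2H}\Big)\le\eta:=4\exp\Big(-\frac{M\alpha^2}{32C^2H^4}\Big).$$

**Step 2: all policies at once.** Let $\nu_1$ be the point mass at $s_1$, and let $\nu_h$ have density $q_{h-1}$ for $h\ge2$. These measures have mass at most $C$ and do not depend on the sampled states. Since $\widetilde P_{h-1}(\cdot\mid x)\le q_{h-1}$ on $\mathcal S$ for all $x$, the clipped law of $s_h$ on $\mathcal S$ is at most $\nu_h$ under *every* policy. Put
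$$\Gamma=\sum_{h<H}\sum_a\nu_h\Big\{s:|b_h(s,a)|>\frac\alpha{2H}\Big\}.$$
By Fubini's theorem, $\mathbb E\Gamma\le HAC\eta$. By Markov's inequality, $\Gamma\le\alpha/(4H)$ except with probability $4H^2AC\eta/\alpha\le\delta/(6K)$. On that event, every policy $\pi'$ satisfies
$$\widetilde{\mathbb E}_{\pi'}\sum_{h<H}|b_h(x_h)|\le\frac\alpha2+2H\Gamma\le\alpha.$$

**Step 3: telescope.** For every policy $\pi'$,
$$W-\widetilde V_R^{\pi'}=\widetilde{\mathbb E}_{\pi'}\sum_{h\le H}\big(V_h(s_h)-Q_h(x_h)\big)+\widetilde{\mathbb E}_{\pi'}\sum_{h<H}b_h(x_h).$$
The first term is nonnegative, and it vanishes for the greedy policy. The second has absolute value at most $\alpha$. Both inequalities of Lemma 8 follow. ∎
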